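# Convergence of the Decisions in an Asynchronous Distributed Gradient Algorithm with a Convex or Quasiconvex Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an asynchronous distributed gradient algorithm for an additive cost, with bounded second derivatives and bounded communication delays. A known condition on the step-sizes guarantees that the gradient tends to zero. We show that, under the same condition, the decisions themselves converge along a path of finite length, provided the total cost is quasiconvex and has a minimizer. No error bound, Łojasiewicz inequality, bounded level set or randomization is needed. For a convex total cost, the length bound and an O(1/n) bound on the cost hold with a constant that depends only on the number of decision makers and on the slack in the step-size condition. The constants are not explicit. The main tool is a length bound for approximate projections onto nested convex sets in finite dimension.

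## 1. Introduction

The subject of this paper is whether an asynchronous adjustment process comes to rest. Suppose that $M$ decision makers wish to minimize a cost $J(x)$, and that the $i$-th one controls $x_i$. With perfect communications they could use the iteration

$$x_i(n+1)=x_i(n)-\gamma_i\frac{\partial J}{\partial x_i}(x(n)).\tag{1.1}$$

If $J$ is smooth and convex and the steps are small, a weighted distance to each minimizer is nonincreasing along (1.1). Convergence of $x(n)$ to a minimizer, when one exists, follows easily.

This argument is lost when each decision maker works with his own outdated information. Theorem 3.1 of the paper that we take as our starting point, cited as [Source], treats that situation. It gives a condition on the step-sizes, delays and couplings under which the gradient tends to zero. Even for a convex cost, this leaves three questions:

(1) Do the decisions converge, or can they drift forever near a set of minimizers?

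(2) Is the total amount of adjustment finite?

(3) How fast does the cost decrease, and how do the delays affect the rate? This question is raised in [Source] and left open there.

We answer the first two questions for quasiconvex costs that have a minimizer. For convex costs we also give a rate bound in which the delays enter only through the step-size condition. The algorithm is unchanged, and every step-size allowed in [Source] is allowed here.

## 2. Known Convergence Properties of Asynchronous Gradient Algorithms

The usual analysis shows that the squared step lengths are summable, so that limit points are stationary [Source; Bertsekas and Tsitsiklis, 1989; Sun, Hannah and Yin, 2017]. The errors due to delays are then square summable as well, which is too weak to control the distance to a minimizer. Stronger conclusions have come from three directions.

**A. Costs with a Growth Property**

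Convergence results are available under an error bound [Tseng, 1991; Ubl and Hale, 2022], the Polyak–Łojasiewicz condition [Yazdani and Hale, 2021], or the Kurdyka–Łojasiewicz inequality [Davis, 2016]. The last approach builds on [Absil, Mahony and Andrews, 2005] and [Attouch, Bolte and Svaiter, 2013].

A smooth convex function may lack all of these properties [Bolte, Daniilidis, Ley and Mazet, 2010]. In fact, exact coordinate minimization and steepest descent with exact line search can fail to converge on smooth convex functions [Bolte and Pauwels, 2022].

**B. Convex Costs with a Special Information Pattern**

The iterates converge almost surely if coordinates are sampled at random, independently of the delays [Peng, Xu, Yan and Yin, 2016]. An O(1/n) bound in terms of the initial distance is known when every summand of the cost is convex and its whole gradient is evaluated at one past iterate [Feyzmahdavian and Johansson, 2023]. The algorithm of [Source] has neither feature.

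For deterministic coordinate methods, the standard rates involve the size of the initial level set [Beck and Tetruashvili, 2013], which need not be finite.

**C. Length of Descent Curves**

The work closest to ours in method concerns self-contracted curves, along which the distance to every later point is nonincreasing. In finite dimension, bounded curves of this kind have finite length [Manselli and Pucci, 1991; Daniilidis, David, Durand-Cartagena and Lemenant, 2015; Stepanov and Teplitskaya, 2017]. This covers the synchronous gradient algorithm with small steps [Gupta, Balakrishnan and Ramdas, 2021; Böhm and Daniilidis, 2022].

Relaxed notions are treated in [Daniilidis, Deville and Durand-Cartagena, 2019], where finite length is proved in the plane, or when the relaxation is small relative to the dimension. We need a bound that tolerates an arbitrary fixed loss in every dimension. Theorem 3.2 below provides it. To our knowledge, that theorem and parts (b)–(d) of our Theorem 3.1 are new.

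## 3. The Distributed Gradient Algorithm and Its Path Length

We use the model of [Source]. Let

$$J(x)=\sum_{k=1}^M J^k(x),\qquad x\in\mathbb R^M,\tag{3.1}$$

where each $J^k$ is twice continuously differentiable and $J$ is bounded below. Suppose that for all $x$

$$\left|\frac{\partial^2J^k}{\partial x_i\partial x_j}\right|\le K^k_{ij},\qquad\left|\frac{\partial^2J}{\partial x_i\partial x_j}\right|\le K_{ij},\tag{3.2}$$

with bounds that are symmetric in $i$ and $j$.

Let $z_i(n)$ be the decision of decision maker $i$ at time $n$. Decision maker $k$ keeps a copy $x^k(n)$ of the decision vector. He evaluates the derivatives of $J^k$ there and sends them to the others. Thus

$$x^k_j(n)=z_j(p^{jk}(n)),\tag{3.3}$$

$$z_i(n+1)=z_i(n)-\gamma_i\sum_{k=1}^M\frac{\partial J^k}{\partial x_i}\big(x^k(q^{ki}(n))\big),\tag{3.4}$$

where $\gamma_i>0$, and $p^{jk}(n)$ and $q^{ki}(n)$ are the times at which the messages in use were sent.

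**Assumption:** There are nonnegative integers $P^{jk}$, $Q^{ki}$ such that, for all $n\ge0$,

$$\max(0,n-P^{jk})\le p^{jk}(n)\le n,\qquad\max(0,n-Q^{ki})\le q^{ki}(n)\le n.\tag{3.5}$$

The message times are otherwise arbitrary and may depend on the decisions. Define

$$D^k_{ij}=P^{jk}+Q^{ki},\qquad S_{ij}=K_{ij}+\sum_kK^k_{ij}\,(D^k_{ij}+D^k_{ji}),\tag{3.6}$$

and let $\bar D=\max D^k_{ij}$. Write $\Gamma=\operatorname{diag}(\gamma_i)$ and $|x|_\Gamma=(\sum_ix_i^2/\gamma_i)^{1/2}$.

Condition (3.13) of [Source] says that every row sum of $\Gamma S$ is less than 2. It therefore implies that the spectral radius satisfies

$$\rho(\Gamma S)\le2(1-\sigma)\quad\text{for some }\sigma\in(0,1).\tag{3.7}$$

We wish to bound the following sum, whose terms are not squared:

$$\mathcal L=\sum_{n=0}^\infty\Big(|z(n+1)-z(n)|_\Gamma+|\Gamma\nabla J(z(n))|_\Gamma\Big).$$

**Theorem 3.1:** In the above setting, suppose that (3.5) and (3.7) hold. There is a constant $C$, depending only on $M$ and $\sigma$, for which the following statements are true.

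(a) We have $\sum_n|\Gamma\nabla J(z(n))|_\Gamma^2\le C\,(J(z(0))-\inf J)$. In particular, $\nabla J(z(n))\to0$.

(b) If $J$ is convex, then

$$J(z(n))\le J(x)+\frac{C\,|z(0)-x|_\Gamma^2}{n}\qquad\text{for all }x\in\mathbb R^M,\ n\ge1.\tag{3.8}$$

If, in addition, $J$ has a minimizer $x^*$, then

$$\mathcal L\le C\,|z(0)-x^*|_\Gamma.\tag{3.9}$$

In that case $z(n)$ converges to a minimizer, and $J(z(n))-\min J=o(1/n)$.

(c) If $J$ is quasiconvex (its sublevel sets are convex) and has a minimizer $x^*$, then (3.9) holds with a constant depending only on $M$, $\sigma$ and $\bar D$. Hence $z(n)$ converges to a stationary point.

(d) If $J$ is convex on some ball centered at a limit point of $z(n)$, then $\mathcal L<\infty$ and $z(n)$ converges to that point.

Part (a) contains the theorem of [Source], and its proof is a weighted form of the usual descent argument. The improvement lies in parts (b)–(d), none of which requires the individual costs $J^k$ to be convex. They rest on the following result, in which $|\cdot|$ is the Euclidean norm.

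**Theorem 3.2:** For every $d\ge1$ and $c\in(0,1]$ there is a constant $C_*(d,c)$ with the following property. Let $Z_0\supset\dots\supset Z_{N-1}$ be closed convex subsets of $\mathbb R^d$, and let $y_0,\dots,y_N$ satisfy

$$y_{n+1}\in Z_n,\qquad\operatorname{dist}(y_n,Z_n)\ge c\,|y_{n+1}-y_n|\qquad(0\le n<N).\tag{3.10}$$

Then, for every $y^*\in Z_{N-1}$,

$$\sum_{n<N}\operatorname{dist}(y_n,Z_n)\le\sum_{n<N}|y_{n+1}-y_n|\le C_*(d,c)\,|y_0-y^*|.$$

For $c=1$ each point is the projection of the preceding one, and this is the known bound for self-contracted curves. The content of the theorem is that $c$ may be arbitrarily small.

The proofs are in Appendices A and B. We add some remarks.

1. The constants come from a compactness argument, and we have no useful numerical estimate of them. The dependence of (3.9) on $M$ cannot be removed. Take $J=\sum_i\varepsilon^ix_i^2/2$, $\gamma_i=1$, no delays and $z(0)=(1,\dots,1)$. As $\varepsilon\to0$ the coordinates move one after another, so the path length tends to $M$, while the initial distance is $\sqrt M$.

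2. Assumption (3.5) makes everyone start from the same point $z(0)$. If the initial memories are arbitrary, the proofs apply from time $\bar D$ onward. The convergence and summability statements remain true, with bounds that also depend on those memories.

3. Theorem 3.2 also shows that the descent conditions of [Attouch, Bolte and Svaiter, 2013] give finite length for every closed convex function $F$ on $\mathbb R^d$ that has a minimizer, without a Łojasiewicz inequality. Put $\ell_n=|y_{n+1}-y_n|$. The conditions are that $F(y_{n+1})\le F(y_n)-a\ell_n^2$, and that $F$ has a subgradient of norm at most $b\ell_n$ at $y_{n+1}$, where $a,b>0$.

   Retain only the indices with $\ell_n>\ell_{n-1}/2$. From a retained index $n$ to the next one (or to infinity), the path has length at most $2\ell_n$. The subgradient inequality gives $\operatorname{dist}(y_n,\{F\le F(y_{n+1})\})\ge a\ell_n/(2b)$. So Theorem 3.2 applies to the retained points, and $\sum\ell_n<\infty$.

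## 4. Consequences for Organizational Design

In [Source], $J^k$ is interpreted as the cost of a division, $K^k_{ij}$ as the strength of an interaction, and $P^{jk}$, $Q^{ki}$ as a description of the information flows. A vanishing gradient means that each division eventually has little reason to change its decision. It does not exclude small changes that add up to an unending reorganization.

Theorem 3.1 excludes this when the overall cost is convex and attains its minimum. The organization settles on one optimal plan, even if there is a continuum of them. Moreover, all information structures that satisfy (3.7) with the same step-sizes and the same $\sigma$ share the guarantees (3.8) and (3.9). Very long delays between weakly coupled divisions therefore do not weaken these guarantees.

**Event-Driven Reports**

Suppose that, besides the messages needed for (3.5), decision maker $i$ issues a report whenever his decision has moved by at least $\varepsilon$ since his last report. Each report accounts for at least $\varepsilon/\sqrt{\gamma_i}$ of the length in (3.9). Under the hypotheses of that inequality, he issues at most $C\sqrt{\gamma_i}\,|z(0)-x^*|_\Gamma/\varepsilon$ reports over the whole infinite horizon.

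## 5. Conclusions

For a quasiconvex cost with a minimizer, the step-size condition that drives the gradient to zero also makes the decisions converge along a path of finite length. For a convex cost, the length and rate bounds depend on the delays only through that condition. We have not obtained a realistic estimate of $C_*(d,c)$, nor have we determined the exact range of step-sizes for which the algorithm converges.

## Appendix A. Proof of Theorem 3.2

The notation of this appendix is independent of the algorithm. Fix $d$ and $c$.

A *chain* consists of points $y_0,\dots,y_N$ with $\ell_n=|y_{n+1}-y_n|>0$, and affine functions $f_0,\dots,f_{N-1}$ whose gradients $a_n$ are unit vectors, such that

$$f_n(y_n)\ge c\,\ell_n,\qquad f_n(y_m)\le0\quad(n<m\le N).\tag{A.1}$$

We call $a_n$ the *slope* of step $n$. An interval of steps $I=\{s,\dots,t-1\}$ is again a chain. Put

$$L(I)=\sum_{n\in I}\ell_n,\qquad R(I)=\max_{n\in I}f_n(y_s).$$

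We call $I$ *$C$-short* if it is empty or $L(I)\le C\,R(I)$.

**Proposition A.1:** There is a constant $C_*$ such that every chain is $C_*$-short.

This implies Theorem 3.2. Discard the steps of length zero, and let $\pi_n$ be the projection of $y_n$ on $Z_n$. Set $a_n=(y_n-\pi_n)/|y_n-\pi_n|$ and $f_n(y)=\langle a_n,y-\pi_n\rangle$. Then $f_n\le0$ on $Z_n$ and $f_n(y_n)=\operatorname{dist}(y_n,Z_n)$. Hence (A.1) holds, and $f_n(y_0)\le|y_0-y^*|$.

We will use three simple facts about chains. First, a single step is $(1/c)$-short. Second, if $I'$ immediately follows $I$, then

$$R(I')\le R(I\cup I')+L(I).\tag{A.2}$$

So a $C$-short interval followed by a $C'$-short one is $(C+C'+CC')$-short.

Third, attach to a given chain the seminorm $\|v\|=\max_n|\langle a_n,v\rangle|\le|v|$. Since $f_n(y_t)\le0$ for $n<t$,

$$R(\{s,\dots,t-1\})\le\|y_s-y_t\|.\tag{A.3}$$

The next lemma joins any number of intervals, provided each is long compared with its distance from the starting point.

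**Lemma A.2:** Let $C_1\ge1$ and $0<\delta\le1$. Let $I_0,\dots,I_q$ be consecutive nonempty $C_1$-short intervals of a chain, with initial points $p_t$ and lengths $L_t$. If $L_t\ge\delta\|p_t-p_0\|$ for all $t$, then their union is $C_2$-short, where $C_2$ depends only on $d$, $C_1$ and $\delta$.

**Proof:** Translate so that $p_0=0$, and let $R=R(\bigcup_tI_t)$. Among the $f_n$ with $n\in I_t$, choose $g_t$ such that $g_t(p_t)\ge L_t/C_1$. Since $g_t\le0$ at the end of $I_t$, we also have $g_t(p_t)\le L_t$. Therefore

$$g_t(0)\le R,\qquad|g_t(0)|\le L_t+\|p_t\|\le2L_t/\delta.\tag{A.4}$$

Partition the ball $\{\|v\|\le1/\delta\}$ into at most $m$ cells of $\|\cdot\|$-diameter at most $1/(2C_1)$. By the usual volume argument, applied modulo the kernel of the seminorm, $m$ depends only on $d$, $C_1$ and $\delta$. Assign $t$ to the cell containing $p_t/L_t$.

Suppose that $t<t'$ have the same cell, and put $\lambda=L_{t'}/L_t$. Then $\|p_{t'}-\lambda p_t\|\le L_{t'}/(2C_1)$, so

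$$0\ge g_t(p_{t'})\ge\lambda g_t(p_t)+(1-\lambda)g_t(0)-\frac{L_{t'}}{2C_1}.$$

Using $g_t(p_t)\ge L_t/C_1$ and dividing by $\lambda$, we obtain

$$(1-1/\lambda)\,g_t(0)\ge\frac{L_t}{2C_1}.$$

With (A.4), this has two consequences.

(i) We have $|1-1/\lambda|\ge\tau$, where $\tau=\delta/(4C_1)$. So lengths in the same cell differ by a factor of at least $1+\tau$. The sum of any collection of the $L_t$ is therefore at most $m'=m(1+1/\tau)$ times its largest member.

(ii) If $t<t'$ have the same cell and $L_{t'}>L_t$, then $L_t<2C_1R$.

Put $\Lambda_t=\max(2C_1R,L_0,\dots,L_{t-1})$, and call $t$ a *record* if $L_t>\Lambda_t$. By (ii), distinct records have distinct cells, so there are at most $m$ records. By (i),

$$L_t\le C_1g_t(p_t)\le C_1\Big(R+\sum_{s<t}L_s\Big)\le C_1(1+m')\Lambda_t.$$

Thus $\Lambda_{q+1}\le2C_1R\,[C_1(1+m')]^m$. Applying (i) once more gives $\sum_tL_t\le m'\Lambda_{q+1}$. ∎

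The proof of the proposition cuts a chain into rounds in which each of several directions occurs. This device is familiar from the study of products of finitely many projections; see, for example, [Güntürk and Thao, 2019]. Here there is a continuum of directions, and we replace induction on their number by a minimality argument.

**Proof of Proposition A.1:**

*Step 1: A minimal set of slopes.* Call a set $U$ of unit vectors *good* if, for some $C$, all chains with slopes in $U$ are $C$-short. Call a compact set of unit vectors *bad* if no relatively open subset of the sphere that contains it is good. The empty set is not bad.

Suppose that the proposition is false, so that the sphere is bad. The intersection of a totally ordered family of bad sets is bad, because an open set containing the intersection contains a member of the family. By Zorn's lemma there is a minimal bad set $\Sigma$, and it is nonempty.

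Choose a basis $e_1,\dots,e_k\in\Sigma$ of the span $H$ of $\Sigma$, and put

$$[v]=\sum_{j=1}^k|\langle e_j,v\rangle|.$$

There is a $\kappa\ge1$ such that $|\langle a,v\rangle|\le\kappa|a|\,[v]$ for all $a\in H$ and $v\in\mathbb R^d$. Set

$$\varepsilon=\frac1{8k\kappa},\qquad\delta=\frac1{32k\kappa}.$$

Say that a step has *type $j$* if its slope is at distance less than $\varepsilon$ from $e_j$.

Each set $\{a\in\Sigma:|a-e_j|\ge\varepsilon/2\}$ is a proper compact subset of $\Sigma$, so it has a good neighborhood. Hence there are $\eta_0\in(0,\varepsilon/2]$ and $C_0$ with the following property: if all slopes of a chain are within $\eta_0$ of $\Sigma$, and some type does not occur, then the chain is $C_0$-short.

Let $C_1=C_0+(1+C_0)/c$, take $C_2\ge1$ from Lemma A.2, and finally put

$$\eta=\min\{\eta_0,\ \varepsilon/(2C_2)\}.$$

We will show that the $\eta$-neighborhood of $\Sigma$ is good, which is a contradiction.

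Take any chain with slopes in this neighborhood, and let $R=\max_nf_n(y_0)$. Decomposing along $H$ and $H^\perp$ gives, for all $v$,

$$\|v\|\le\kappa[v]+\eta|v|,\qquad|\langle a_n-e_j,v\rangle|\le\kappa\varepsilon[v]+\eta|v|\quad\text{if $n$ has type $j$}.\tag{A.5}$$

*Step 2: Rounds and groups.* Starting from step 0, cut the chain into *rounds* $I_0,\dots,I_q$, ending each round as soon as all $k$ types have occurred in it. The remainder lacks a type and is $C_0$-short, so we may assume that there is at least one round. A round without its last step also lacks a type, so every round is $C_1$-short. Let $p_t$ and $L_t$ be the initial point and the length of $I_t$.

Put $t_0=0$. Given $t_i$, let $t_{i+1}$ be the first $t>t_i$ for which

$$L_t<\delta\,\|p_t-p_{t_i}\|.$$

This produces $t_0<\dots<t_h$. For $i<h$, let $G_i$ be the union of the rounds $t_i,\dots,t_{i+1}-1$. Let $G_h$ be the union of the rounds $t_h,\dots,q$. By Lemma A.2, every $G_i$ is $C_2$-short.

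For $i<h$ put $v_i=p_{t_i}-p_{t_{i+1}}$. By (A.3), $|v_i|\le L(G_i)\le C_2\|v_i\|$. Since $\eta C_2\le1/2$, the first inequality in (A.5) gives

$$\|v_i\|\le2\kappa[v_i],\qquad|v_i|\le L(G_i)\le2\kappa C_2[v_i].\tag{A.6}$$

Hence $\eta|v_i|\le\kappa\varepsilon[v_i]$, and the second inequality in (A.5) gives

$$|\langle a_n-e_j,v_i\rangle|\le\frac{[v_i]}{4k}\quad\text{for every step $n$ of type $j$}.\tag{A.7}$$

Also, $L_0\le C_1R$ and $L_{t_{i+1}}<\delta\|v_i\|$. Therefore

$$\sum_{i=0}^hL_{t_i}\le C_1R+2\kappa\delta\sum_{i<h}[v_i].\tag{A.8}$$

*Step 3: One affine function measures the progress of all groups.* Fix $i<h$ and a type $j$. Round $t_i$ contains a step $n$ of type $j$. By (A.1), $f_n(p_{t_i})\ge-L_{t_i}$ and $f_n(p_{t_{i+1}})\le0$. So $\langle a_n,v_i\rangle\ge-L_{t_i}$, and (A.7) gives

$$\langle e_j,v_i\rangle\ge-L_{t_i}-\frac{[v_i]}{4k}.$$

If $\beta\ge0$ and $\xi\ge-\beta$, then $\xi\ge|\xi|-2\beta$. Applying this and summing over $j$,

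$$\sum_j\langle e_j,v_i\rangle\ge\tfrac12[v_i]-2kL_{t_i}.$$

Now choose one step of each type in round $t_h$, and let $F$ be the sum of the corresponding $k$ functions $f_n$. By (A.7) again,

$$F(p_{t_i})-F(p_{t_{i+1}})\ge\tfrac14[v_i]-2kL_{t_i}.$$

Moreover, $F(p_0)\le kR$ and $F(p_{t_h})\ge-kL_{t_h}$. Summing over $i<h$ and using (A.8), we get

$$\tfrac14\sum_{i<h}[v_i]\le kR+2k\sum_{i=0}^hL_{t_i}\le k(1+2C_1)R+\tfrac18\sum_{i<h}[v_i].$$

By (A.6), it follows that

$$\sum_{i<h}L(G_i)\le C_3R,\qquad C_3=16k\kappa C_2(1+2C_1).$$

Only $G_h$ and the remainder are left, and they are $C_2$-short and $C_0$-short respectively. By (A.2), the whole chain has length at most $(1+C_3)(1+C_2)(1+C_0)R$. This constant does not depend on the chain, which gives the required contradiction. ∎

## Appendix B. Proof of Theorem 3.1

Replace $x_i$ by $x_i/\sqrt{\gamma_i}$. The step-sizes become 1, the norm $|\cdot|_\Gamma$ becomes Euclidean, and $S$ becomes $\Gamma^{1/2}S\Gamma^{1/2}$. We may therefore assume that $\Gamma=I$.

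The matrix $S$ is symmetric and nonnegative. The Perron–Frobenius theorem, applied to its irreducible blocks, gives a vector $w$ with positive entries such that

$$Sw\le2(1-\sigma)w.\tag{B.1}$$

Also, $S_{ij}\le2$, and the Hessian of $J$ has operator norm at most 2.

Put $\Delta(n)=z(n+1)-z(n)$ and $u_i(n)=|\Delta_i(n)|$, with $u_i(n)=0$ for $n<0$. By (3.2)–(3.5),

$$\Delta(n)=-\nabla J(z(n))-e(n),\qquad|e_i(n)|\le\sum_{j,k}K^k_{ij}\sum_{s=1}^{D^k_{ij}}u_j(n-s).\tag{B.2}$$

Adding a memory term to $J$ to restore descent is standard [Davis, 2016; Sun, Hannah and Yin, 2017]. The usual term would make the constant from Theorem 3.2 depend on the delays. To avoid this, we summarize each delay line by one slowly varying number.

**Lemma B.1:** Let $D\ge1$ be an integer, let $0<\theta\le1$, and let $u(n)\ge0$ vanish for $n<0$. There are nonnegative sequences $r(n)$ and $b(n)$, with $r(0)=b(0)=0$, such that

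$$\sum_{s=1}^Du(n-s)\le(1+2\theta)D\,b(n),\tag{B.3}$$

$$r(n+1)^2-r(n)^2\le(1+\theta)D\,\big(u(n)^2-b(n)^2\big),\tag{B.4}$$

$$b(n)\le r(n)\le4\theta^{-1/2}D\,b(n),\tag{B.5}$$

$$|r(n+1)-r(n)|\le4\theta^{-3/2}\big(u(n)+b(n)\big).\tag{B.6}$$

**Proof:** Put $h=\theta D$ and $U_t(n)=\sum_{s=1}^tu(n-s)$, with $U_0=0$. For $t\ge1$ let

$$\omega_t=\Big(\frac h{1+h}\Big)^{\max(t-D,\,0)},\qquad\pi_t=\omega_t-\omega_{t+1}.$$

Then $\sum_t\omega_t=D+h$. The $\pi_t$ form a probability distribution on $\{t\ge D\}$ with mean $D+h$, and $\omega_t=(1+h)\pi_t$ for $t\ge D$. Define

$$r(n)^2=\sum_{t\ge1}\frac{\omega_tU_t(n)^2}{t+h},\qquad b(n)^2=\frac1{D+h}\sum_{t\ge1}\frac{\pi_tU_t(n)^2}{t+h}.$$

Since $U_t$ is nondecreasing in $t$, Jensen's inequality gives $(D+h)b^2\ge U_D^2/(D+2h)$. This implies (B.3).

Next, $U_t(n+1)=U_{t-1}(n)+u(n)$. By the Cauchy–Schwarz inequality,

$$\frac{U_t(n+1)^2}{t+h}\le\frac{U_{t-1}(n)^2}{t-1+h}+u(n)^2.$$

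Multiplying by $\omega_t$ and summing gives (B.4).

Clearly $b\le r$. Splitting the sum for $r^2$ at $t=D$ gives

$$r^2\le U_D^2/\theta+(1+h)(D+h)b^2\le(9/\theta+4)D^2b^2,$$

which proves (B.5).

Finally, $U_t(n+1)\le U_t(n)+u(n)$, so Minkowski's inequality gives $r(n+1)\le r(n)+\sqrt{2/\theta}\,u(n)$. In the other direction, $U_{t+1}(n+1)\ge U_t(n)$, and both $\omega_{t+1}/\omega_t$ and $(t+h)/(t+1+h)$ are at least $h/(1+h)$. Hence $r(n+1)\ge\frac h{1+h}\,r(n)$. By (B.5), $r(n)-r(n+1)\le4\theta^{-3/2}b(n)$. This proves (B.6). ∎

**Proof of (a).** Let $\theta=\sigma/4$. For each triple $\alpha=(i,j,k)$ with $D_\alpha=D^k_{ij}\ge1$, apply Lemma B.1 to $u_j$ and $D_\alpha$, obtaining $r_\alpha$ and $b_\alpha$. Put

$$\beta_\alpha=K^k_{ij}D^k_{ij},\qquad\mu_\alpha=\frac{1+2\theta}2\,\beta_\alpha\frac{w_i}{w_j}+\frac\theta{M^2}.$$

Since $\beta_\alpha\le S_{ij}=S_{ji}$, we have $\beta_\alpha\le2$ and, by (B.1), $\mu_\alpha\le2$. Define

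$$V(x,r)=J(x)+\sum_\alpha\frac{\mu_\alpha r_\alpha^2}{(1+\theta)D_\alpha},$$

$$Y(n)=(z(n),r(n)),\qquad V_n=V(Y(n)),\qquad E(n)^2=|\Delta(n)|^2+\sum_\alpha b_\alpha(n)^2.$$

The points $Y(n)$ lie in a space of dimension at most $M+M^3$, and $Y(0)=(z(0),0)$.

Taylor's formula and (B.2)–(B.4) give, with all terms on the right taken at time $n$,

$$V_{n+1}-V_n\le-\sum_iu_i^2+\frac12\sum_{i,j}K_{ij}u_iu_j+(1+2\theta)\sum_\alpha\beta_\alpha u_ib_\alpha+\sum_\alpha\mu_\alpha(u_j^2-b_\alpha^2).$$

Apply $2u_i\xi\le(w_j/w_i)u_i^2+(w_i/w_j)\xi^2$ with $\xi=u_j$ and with $\xi=b_\alpha$. The resulting coefficient of $b_\alpha^2$ is $-\theta/M^2$. The coefficient of $u_i^2$ is at most

$$-1+\frac{1+2\theta}2\,\frac{(Sw)_i}{w_i}+\theta\le-\sigma+3\theta=-\theta.$$

Combining this with (B.2), (B.3), (B.5) and (B.6), we obtain a constant $A\ge1$, depending only on $M$ and $\sigma$, such that

$$V_{n+1}\le V_n-\frac{E(n)^2}A,\qquad|\nabla V(Y(n))|\le A\,E(n),\qquad|Y(n+1)-Y(n)|\le A\,E(n).\tag{B.7}$$

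Since $V_0=J(z(0))$ and $V_n\ge\inf J$, we have $\sum_nE(n)^2\le A\,(J(z(0))-\inf J)$. Part (a) follows because $|\nabla J(z(n))|\le A\,E(n)$.

For the remaining parts, note that $E(n)\to0$ and $\mathcal L\le(1+A)\sum_nE(n)$.

**Proof of (b).** The function $V$ is now convex. The sets $Z_n=\{V\le V_{n+1}\}$ are closed, convex and nested, and $Y(n+1)\in Z_n$. For $Y\in Z_n$, convexity and (B.7) give

$$E(n)^2/A\le V_n-V(Y)\le A\,E(n)\,|Y(n)-Y|.$$

Hence

$$\operatorname{dist}(Y(n),Z_n)\ge A^{-2}E(n)\ge A^{-3}|Y(n+1)-Y(n)|.\tag{B.8}$$

Fix $x$ and $N\ge1$. If $J(x)>V_N$, then (3.8) at time $N$ is immediate. Otherwise $(x,0)\in Z_{N-1}$, and Theorem 3.2 applies with $C_*=C_*(M+M^3,A^{-3})$. It gives

$$\sum_{n<N}E(n)\le A^2C_*|z(0)-x|,\qquad|Y(n)-(x,0)|\le(1+C_*)|z(0)-x|\quad(n\le N).\tag{B.9}$$

By convexity, $V_n-J(x)\le A\,E(n)\,|Y(n)-(x,0)|$. Therefore

$$\sum_{n<N}\big(V_n-J(x)\big)\le A^3C_*(1+C_*)\,|z(0)-x|^2.\tag{B.10}$$

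Since $J(z(N))\le V_N\le V_n$ for $n<N$, this proves (3.8).

If $x=x^*$ is a minimizer, then (B.9) and (B.10) hold for every $N$. The first gives (3.9). So $z(n)$ converges, and by (a) and convexity its limit is a minimizer. The second shows that the nonnegative, nonincreasing sequence $V_n-\min J$ is summable. It is therefore $o(1/n)$.

**Proof of (c).** Here $V$ need not be quasiconvex, so we apply Theorem 3.2 to a subsequence of $z(n)$ itself. Constants may now depend on $\bar D$. There is an $A_1\ge1$ such that

$$J(z(n))\le V_n\le J(z(n))+A_1E(n)^2,\qquad E(n+1)\le A_1E(n).\tag{B.11}$$

The first statement follows from (B.5). For the second, use $b_\alpha(n+1)\le r_\alpha(n+1)$ with (B.5) and (B.6), and then

$$|\Delta(n+1)|\le|\nabla J(z(n))|+2|\Delta(n)|+|e(n+1)|.$$

Define *checkpoints* as follows. Time 0 is a checkpoint. The successor $n'$ of a checkpoint $n$ is the first $m>n$ for which

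$$E(m)\le E(n)/2\qquad\text{or}\qquad V_m\le J(z(n))-E(n)^2.$$

If $E(n)>0$, it exists because $E(m)\to0$. If $E(n)=0$, then $n'=n+1$ by (B.11).

By the definition of $n'$, we have $E(m)\ge E(n)/2$ for $n\le m<n'$, and $V_{n'-1}\ge J(z(n))-E(n)^2$. Consequently

$$\frac{E(n)}2\sum_{m=n}^{n'-2}E(m)\le A\,(V_n-V_{n'-1})\le A(A_1+1)E(n)^2.$$

Using (B.11) for the terms $E(n'-1)$ and $E(n')$, we obtain a constant $A_2\ge1$ such that

$$\sum_{m=n}^{n'}E(m)\le A_2E(n).\tag{B.12}$$

Call a checkpoint $n$ *essential* if $E(n')>E(n)/2$. From any other checkpoint to its successor, $E$ is at least halved. Summing geometric series in (B.12) gives two bounds:

- The sum of $E$ before the first essential checkpoint, or over all times if there is none, is at most $2A_2E(0)$.
- The sum of $E$ from an essential checkpoint $n$ up to the next one, or to infinity if there is none, is at most $3A_2^2E(n)$.

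For an essential checkpoint $n$, let $Z^{(n)}=\{J\le J(z(n))-E(n)^2\}$. This set is closed and convex. It contains $z(m)$ for all $m\ge n'$, because $J(z(m))\le V_{n'}\le J(z(n))-E(n)^2$. So these sets are nested and contain $x^*$.

Let $t=\operatorname{dist}(z(n),Z^{(n)})$. Taylor's formula gives $E(n)^2\le A\,E(n)\,t+t^2$, and hence $t\ge E(n)/(A+1)$.

Thus the points $z(n)$ at essential checkpoints satisfy (3.10) with $c=1/(3A_2^2(A+1))$. If there is a last essential checkpoint $n$, we end the list with $z(n')$. Theorem 3.2 now gives

$$\sum_{n\text{ essential}}E(n)\le(A+1)\,C_*(M,c)\,\big(|z(0)-x^*|+2A_2E(0)\big).$$

Finally, $E(0)=|\nabla J(z(0))|\le2|z(0)-x^*|$. Together with the two bounds above, this proves (3.9). The limit of $z(n)$ is stationary by (a).

**Proof of (d).** Let $\bar x$ be the limit point, and let $J$ be convex on the closed ball $B$ of radius $\varepsilon$ about $\bar x$. Since $E(n)\to0$, (B.5) gives $r(n)\to0$. Hence $V_n$ decreases to $J(\bar x)$.

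With $C_*$ as in the proof of (b), choose $n_0$ such that

$$(1+C_*)\,|Y(n_0)-(\bar x,0)|\le\varepsilon/2,\qquad E(n)\le\varepsilon/2\quad(n\ge n_0).$$

Suppose that $z(n_0),\dots,z(N)\in B$. For $n_0\le n<N$, inequality (B.8) holds for the convex sets $\{(x,r):x\in B,\ V(x,r)\le V_{n+1}\}$, all of which contain $(\bar x,0)$. Theorem 3.2 gives $|z(N)-\bar x|\le\varepsilon/2$, and so $z(N+1)\in B$.

By induction the sequence remains in $B$. As in (B.9), Theorem 3.2 then bounds $\sum_{n\ge n_0}E(n)$. Hence $\mathcal L<\infty$ and $z(n)\to\bar x$. ∎

## References

[Source] The paper under discussion, on asynchronous distributed gradient algorithms and organizational design: Section 3, Theorem 3.1, condition (3.13) and the remarks that follow it.

Absil, P.-A., R. Mahony and B. Andrews (2005), "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.* 16.

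Attouch, H., J. Bolte and B. F. Svaiter (2013), "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.* 137.

Beck, A. and L. Tetruashvili (2013), "On the convergence of block coordinate descent type methods," *SIAM J. Optim.* 23.

Bertsekas, D. P. and J. N. Tsitsiklis (1989), *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall.

Böhm, A. and A. Daniilidis (2022), "Ubiquitous algorithms in convex optimization generate self-contracted sequences," *J. Convex Anal.* 29.

Bolte, J., A. Daniilidis, O. Ley and L. Mazet (2010), "Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity," *Trans. Amer. Math. Soc.* 362.

Bolte, J. and E. Pauwels (2022), "Curiosities and counterexamples in smooth convex optimization," *Math. Program.* 195.

Daniilidis, A., G. David, E. Durand-Cartagena and A. Lemenant (2015), "Rectifiability of self-contracted curves in the Euclidean space and applications," *J. Geom. Anal.* 25.

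Daniilidis, A., R. Deville and E. Durand-Cartagena (2019), "Metric and geometric relaxations of self-contracted curves," *J. Optim. Theory Appl.* 182.

Davis, D. (2016), "The asynchronous PALM algorithm for nonsmooth nonconvex problems," arXiv:1604.00526.

Feyzmahdavian, H. R. and M. Johansson (2023), "Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees," *J. Mach. Learn. Res.* 24.

Güntürk, C. S. and N. T. Thao (2019), "Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements," arXiv preprint.

Gupta, C., S. Balakrishnan and A. Ramdas (2021), "Path length bounds for gradient descent and flow," *J. Mach. Learn. Res.* 22.

Manselli, P. and C. Pucci (1991), "Maximum length of steepest descent curves for quasi-convex functions," *Geom. Dedicata* 38.

Peng, Z., Y. Xu, M. Yan and W. Yin (2016), "ARock: an algorithmic framework for asynchronous parallel coordinate updates," *SIAM J. Sci. Comput.* 38.

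Stepanov, E. and Y. Teplitskaya (2017), "Self-contracted curves have finite length," *J. London Math. Soc.* 96.

Sun, T., R. Hannah and W. Yin (2017), "Asynchronous coordinate descent under more realistic assumptions," arXiv:1705.08494.

Tseng, P. (1991), "On the rate of convergence of a partially asynchronous gradient projection algorithm," *SIAM J. Optim.* 1.

Ubl, M. and M. T. Hale (2022), "Faster asynchronous nonconvex block coordinate descent with locally chosen stepsizes," arXiv:2203.11307.

Yazdani, K. and M. Hale (2021), "Asynchronous parallel nonconvex optimization under the Polyak-Łojasiewicz condition," arXiv:2102.04547.
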